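\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Modulo Sampling of FRI Signals on\\ Arbitrary Subsets of a Prime Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Folding a signal before sampling prevents clipping, but it destroys the linearity on which nonuniform sampling rests. For finite-rate-of-innovation (FRI) and periodic bandlimited signals, the known arithmetic uniqueness guarantees need every sample of a period. We prove that if the number of grid points per period is prime, then \emph{any} $M+2\sqrt{bM}$ modulo samples determine, up to an additive constant, every real trigonometric polynomial with $M$ nonzero frequencies in $b$ known bands. The bound does not depend on the amplitude, the prime, or the positions of the samples. Consequently, with a compactly supported kernel, any $2L+\sqrt{8L}$ modulo samples on such a grid determine $L$ copies of a known pulse with arbitrary real amplitudes and off-grid delays. For trigonometric polynomials, the excess over $M$ cannot be bounded by a constant. We also determine how the tolerable noise decays with the amplitude $B$. When $b$ and the oversampling factor $\mathrm{OF}>1$ are fixed and $M\to\infty$, the decay exponent tends to the optimal value $1/(\mathrm{OF}-1)$, uniformly over all patterns on all prime grids. A polynomial-time decoder attains this limit, with a constant that depends on the pattern and is not effective.
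\end{abstract}

\section{Introduction}
Finite-rate-of-innovation (FRI) signals, such as streams of $L$ pulses, can be acquired far below the Nyquist rate \cite{vetterli}. A sum-of-sincs (SoS) kernel turns the stream into a trigonometric polynomial with about $2L$ coefficients \cite{tur}. A polynomial of degree $K$ is determined by any $2K+1$ samples in a period. A conventional analog-to-digital converter (ADC) may therefore skip clock instants or discard unreliable readings, and only the number of remaining samples matters.

A modulo ADC folds its input into $[-\lambda,\lambda)$ and so avoids clipping \cite{bkr}. For bandlimited signals of finite energy, folding does not raise the critical sampling rate \cite{romanov}. Romero and Shafkulovska \cite{romero} recently extended this to separated nonuniform patterns, with stability on bounded sets. In that setting the signal decays, and only finitely many samples are folded. The output of an SoS kernel does not decay within the observation window, and all its samples may be folded.

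Mulleti and Eldar \cite{me} found that arithmetic can replace decay. They showed that if $N>2K+1$ is prime, then the $N$ uniform modulo samples in a period determine a trigonometric polynomial of degree $K$ up to a constant. The difference of two solutions gives an integer polynomial that vanishes at a primitive $N$th root of unity, and hence at all of them. Zhang et al. \cite{zhang} characterized all $N$ for which the conclusion holds. Both proofs take the discrete Fourier transform (DFT) of a complete record. They break down if one sample is absent, because the difference of two solutions need not be an integer there.

Other guarantees for periodic and FRI signals require a number of samples that grows with the amplitude or with the number of folds \cite{bkp,guo}. Results for generic or random measurement matrices \cite{prasanna,abdalla} do not cover a prescribed pattern on a grid. The following questions remain.
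\begin{itemize}
\item How many modulo samples are needed if their positions on the grid are arbitrary? Equivalently, how many samples can be lost?
\item How much noise can be tolerated at a given amplitude, and how does this depend on the pattern?
\end{itemize}

We answer both to leading order for prime grids. The contributions are as follows.
\begin{itemize}
\item Any $M+2\sqrt{bM}$ modulo samples determine, up to a constant, a real trigonometric polynomial with $M$ nonzero frequencies in $b$ known bands (Theorem~\ref{thm:main}). At least $M$ samples are needed even without folding.
\item For polynomials of degree $K$, the exact worst-case number is $2K+3$ for all but finitely many primes. For infinitely many pairs $(N,K)$, however, the excess over $2K$ is at least of order $\log K$ (Proposition~\ref{prop:exact}).
\item Any $2L+\sqrt{8L}$ modulo samples determine a stream of $L$ pulses (Theorem~\ref{thm:fri}). We also obtain asymptotically optimal sample counts for corrupted samples and for triangular-wave folding (Corollary~\ref{cor:errors}).
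\item For fixed $b$ and a fixed oversampling factor above one, the noise exponent of every pattern tends to the best possible value as $M\to\infty$ (Theorem~\ref{thm:noise}). This is a statement about the exponent only. The constant in front depends on the pattern.
\end{itemize}

The proofs begin with reduction modulo the prime $\zeta-1$ of the cyclotomic integers, as in the known proofs of Chebotar\"ev's theorem on Fourier minors \cite{frenkel,tao}. The main new observation is that this reduction turns every rational subspace of sample vectors into a coordinate subspace, and that the sampling pattern disappears in the process. What remains is a rank problem over a finite field. We solve it by counting zeros with multiplicity, in the manner of Stepanov \cite{stepanov}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:nomod} treats sampling without folding. Section~\ref{sec:ident} proves the identifiability results. Section~\ref{sec:noise} deals with noise and recovery, and Section~\ref{sec:compare} compares the guarantees with earlier ones. A rank inequality is proved in the Appendix.

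Throughout, $N$ is an odd prime unless stated otherwise, $\FF=\ZZ/N\ZZ$, and $\zeta=e^{2\pi\jj/N}$. For integers, $[u,v]$ denotes $\{u,\dots,v\}$. A \emph{band} is a set of cyclically consecutive elements of $\FF$. A subspace of $\RR^n$ is \emph{rational} if it is spanned by rational vectors. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Amplitudes are measured in units of $2\lambda$, so a modulo sample is a real number modulo $1$.

\section{Problem Statement}
\label{sec:problem}
Let $\cK=-\cK\subset\FF$ be a known union of $b$ bands. Put
\[
\cA=\cK\setminus\{0\},\qquad \cA_0=\cA\cup\{0\},\qquad M=|\cA|\ge2 .
\]
Let $\cT_\cK$ be the space of real sequences
\begin{equation}
y[s]=\sum_{k\in\cK}\gamma_k\zeta^{ks},\qquad \gamma_{-k}=\gamma_k^*,\qquad s\in\FF .
\label{eq:tp}
\end{equation}
A \emph{pattern} is any set $\cS\subset\FF$. We write
\[
n=|\cS|,\qquad \nu=n-1 .
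\]
The data are the values $y[s]$ modulo $1$ for $s\in\cS$. If $0\in\cK$, adding an integer to $y$ leaves the data unchanged. We say that $\cS$ \emph{identifies} $\cT_\cK$ if any two members with the same data differ by a constant. For $0\notin\cK$, this means that they are equal.

The FRI signals of interest are
\begin{equation}
f(t)=\sum_{\ell=1}^L a_\ell\, h(t-t_\ell).
\label{eq:fri}
\end{equation}
We assume the following.
\begin{enumerate}
\item[A1] The number $L$ and the real pulse $h$ are known, and $h$ vanishes outside $0\le t\le T_h$.
\item[A2] The amplitudes are real and nonzero. The delays are distinct and satisfy $0<t_\ell\le T_d$.
\item[A3] The Fourier transform $H$ of $h$ is nonzero at the frequencies of the sampling kernel.
\end{enumerate}
The aim is a guarantee that involves $\cS$ only through its size.

\section{Sampling and Recovery Without Modulo}
\label{sec:nomod}

\subsection{Sampling Kernels}
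Let $\omega_0=2\pi/T_d$ and $T_0=T_h+T_d$. For a finite symmetric set $\Omega\subset\RR$, consider the SoS kernel \cite{tur}
\[
g(t)=\sum_{\kappa\in\Omega}c_\kappa e^{\jj\kappa\omega_0t},\qquad 0\le t\le T_0+T_d ,
\]
with $c_{-\kappa}=c_\kappa^*\ne0$ and $g=0$ elsewhere. Since $f$ vanishes outside $0\le t\le T_0$, for $T_0\le t\le T_0+T_d$ we have
\[
(f*g)(t)=\sum_{\kappa\in\Omega}c_\kappa F(\kappa\omega_0)e^{\jj\kappa\omega_0t},
\]
where $F$ is the Fourier transform of $f$. The grid consists of the instants $T_0+sT_d/N$ with $0\le s<N$. We use two choices of $\Omega$.

The \emph{integer kernel} has $\Omega=[-K,K]$ with $2K<N$. Its samples belong to $\cT_\cK$ with $\cK=[-K,K]$, so $M=2K$ and $b=1$.

The \emph{half-integer kernel} has $\Omega=\{\pm\frac12,\dots,\pm(L-\frac12)\}$ with $2L<N$. Such frequencies are also used in exponential-reproducing kernels \cite{uriguen}. Multiply the $s$th sample by $(-1)^s$. This respects congruence modulo $1$, so it can be done after folding. The result belongs to $\cT_\cK$ with $\cK=\Omega+N/2$. Here $M=2L$, $b=1$, and $0\notin\cK$.

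In both cases the coefficients in \eqref{eq:tp} give the numbers
\begin{equation}
\frac{F(\kappa\omega_0)}{H(\kappa\omega_0)}=\sum_{\ell=1}^La_\ell e^{-\jj\kappa\omega_0t_\ell},\qquad\kappa\in\Omega .
\label{eq:prony}
\end{equation}
Any $2L$ consecutive ones determine the delays and amplitudes by the annihilating filter method \cite{vetterli}.

\subsection{Arbitrary Patterns on a Prime Grid}
Let $\KK=\mathbb Q(\zeta)$, and let $\cO$ be the localization of $\ZZ[\zeta]$ at $\varpi=\zeta-1$, the only prime above $N$. This is a discrete valuation ring with residue field $\FF$, and $\zeta$ reduces to $1$. Define
\[
\chi_k=(\zeta^{ks})_{s\in\cS}\in\KK^\cS,\qquad \Lambda=\sum_{k\in\FF}\cO\chi_k .
\]

\begin{lemma}
\label{lem:red}
The $\cO$-module $\Lambda$ is free of rank $n$. There is an isomorphism $\Lambda/\varpi\Lambda\to\FF^n$ that sends $\chi_k$ to $(1,k,\dots,k^{\nu})$ for every $k\in\FF$.
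\end{lemma}
\begin{proof}
Evaluation at the points $\zeta^s$ identifies $\Lambda$ with $\cO[x]$ modulo the monic polynomial $\prod_{s\in\cS}(x-\zeta^s)$, and $\chi_k$ with $x^k$. Hence $\Lambda/\varpi\Lambda=\FF[x]/(x-1)^n$. The map
\[
Q\mapsto\Big(\big(x\tfrac{d}{dx}\big)^mQ\,\big|_{x=1}\Big)_{m=0}^{\nu}
\]
vanishes on multiples of $(x-1)^n$ and sends $x^k$ to $(1,k,\dots,k^\nu)$. These vectors span $\FF^n$ because $n\le N$. The induced map is therefore an isomorphism.
\end{proof}

For a subspace $W\subset\KK^\cS$, let $\overline W\subset\FF^n$ be the image of $W\cap\Lambda$. The quotient $\Lambda/(W\cap\Lambda)$ is torsion-free, so $W\cap\Lambda$ is a direct summand of $\Lambda$. Thus
\begin{equation}
\dim_\FF\overline W=\dim_\KK W .
\label{eq:dim}
\end{equation}
By Vandermonde's determinant, any $n$ of the vectors $\chi_k$ are linearly independent. This is Chebotar\"ev's theorem, and the argument is essentially that of \cite{frenkel}. In particular, any $M+1$ unfolded samples determine a member of $\cT_{\cA_0}$.

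From now on $n\ge M+2$. We let $V\subset\RR^\cS$ be the restriction of $\cT_{\cA_0}$ to $\cS$. It has dimension $M+1$ and contains $\mathbf 1$.

\section{Identifiability Results With Modulo}
\label{sec:ident}

\subsection{Uniqueness of Trigonometric Polynomials}

\begin{theorem}[Identifiability From Any Pattern]
\label{thm:main}
Let $N$ be an odd prime, and let $\cK=-\cK\subset\FF$ be a union of $b$ bands with $M\ge2$ nonzero elements. Let $\cS\subset\FF$ satisfy
\begin{equation}
|\cS|\ge M+2\sqrt{bM}.
\label{eq:count}
\end{equation}
Then every $y\in\cT_\cK$ that takes rational values on $\cS$ is constant. In particular, $\cS$ identifies $\cT_\cK$.
\end{theorem}

We first remove the pattern from the problem. For a finite set $X\subset\ZZ$, define
\[
\rk(X)=\operatorname{rank}_\FF\,(k^m)_{k\in\cA,\;m\in X}.
\]
Since $0\notin\cA$, translating $X$ only rescales the rows, so $\rk$ is translation invariant. If $X$ is an interval, then $\rk(X)=\min(M,|X|)$.

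\begin{lemma}
\label{lem:rational}
Let $R\subset\RR^\cS$ be a rational subspace of dimension $\rho+1$ that contains $\mathbf 1$. There is a set $X\subset[1,\nu]$ with $|X|=\nu-\rho$ such that
\[
\dim(R\cap V)-1\le M-\rk(X).
\]
\end{lemma}
\begin{proof}
Dimensions do not change under field extension. We may therefore replace $R$ by the $\KK$-span of its rational vectors, and $V$ by the $\KK$-span of $\{\chi_k\}_{k\in\cA_0}$.

Let $a$ be a primitive root modulo $N$, and apply the automorphism $\zeta\mapsto\zeta^a$ to each coordinate. This preserves $R$, $\Lambda$ and $\varpi\Lambda$, and it sends $\chi_k$ to $\chi_{ak}$. It acts trivially on the residue field. By Lemma~\ref{lem:red}, it induces the linear map
\[
\operatorname{diag}(1,a,a^2,\dots,a^\nu)
\]
on $\FF^n$. Hence $\overline R$ is invariant under this map.

The space $\overline R$ contains $(1,0,\dots,0)$, the image of $\chi_0=\mathbf 1$. The eigenvalues $a,\dots,a^\nu$ are distinct because $\nu\le N-1$. So $\overline R$ is spanned by coordinate vectors. By \eqref{eq:dim},
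\[
\overline R=\{v\in\FF^n: v_m=0\text{ for }m\in X\}
\]
for some $X\subset[1,\nu]$ of size $\nu-\rho$.

The vectors $(1,k,\dots,k^\nu)$ with $k\in\cA_0$ form a basis of $\overline V$. Therefore $\overline R\cap\overline V$ has dimension $M+1-\rk(X)$. It contains $\overline{R\cap V}$, and \eqref{eq:dim} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $y$ is constant on $\cS$, it is constant by Chebotar\"ev's theorem. Suppose that $y$ is rational and nonconstant on $\cS$. Put $r=\nu-M\ge1$.

\emph{A vanishing coefficient:}
Apply Lemma~\ref{lem:rational} to the span of $\mathbf 1$ and $y|_\cS$, which lies in $V$. We obtain $m\in[1,\nu]$ with $\rk([1,\nu]\setminus\{m\})<M$. As $\rk([1,\nu])=M$, there are $\beta_k\in\FF$ such that $\sum_{k\in\cA}\beta_kk^i$ equals $1$ for $i=m$ and $0$ for all other $i\in[1,\nu]$. Set $\beta_0=-\sum_{k\in\cA}\beta_k$. For $Q\in\FF[x]$ of degree at most $\nu$, the sum $\sum_{k\in\cA_0}\beta_kQ(k)$ is then the coefficient $Q_m$ of $x^m$. Hence
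\begin{equation}
\deg Q\le\nu,\quad Q|_{\cA_0}=0\quad\Longrightarrow\quad Q_m=0 .
\label{eq:star}
\end{equation}
Let $P(x)=\prod_{k\in\cA}(x-k)$. Applying \eqref{eq:star} to $x^iP(x)$ for $1\le i\le r$ gives
\begin{equation}
P_{m-r}=\dots=P_{m-1}=0 .
\label{eq:gap}
\end{equation}
We have $m-1\ge0$ and $m-r\le M$, while $P_0$ and $P_M$ are nonzero. Consequently
\begin{equation}
r+1\le m\le M .
\label{eq:mrange}
\end{equation}

\emph{Choice of parameters:}
Let $u\ge1$ be an integer nearest to $(r+b)/(2b)$, and put $w=r-b(u-1)$. Condition \eqref{eq:count} says that $(r+1)^2\ge4bM$. Hence
\begin{equation}
uw\ge\frac{(r+b)^2-b^2}{4b}\ge\frac{(r+1)^2-1}{4b}>M-1 .
\label{eq:uw}
\end{equation}
In particular, $1\le w\le r$ and $u\le r<N$.

\emph{An auxiliary polynomial:}
Widen each band by $u-1$ elements and set
\[
Q(x)=\prod_{k\in\cK+[0,u-1]}(x-k).
\]
Let $\iota=0$ if $0\in\cK$, and $\iota=1$ otherwise. Since $|\cK|=M+1-\iota$,
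\[
M+1-\iota\le\deg Q\le\nu+1-\iota-w<N .
\]
For $0\le v<u$ and $0\le i<w$, the polynomial $x^{\iota+i}Q(x+v)$ has degree at most $\nu$ and vanishes on $\cA_0$. By \eqref{eq:star}, the Taylor coefficients of $Q$ at $v$ of orders $e,\dots,e+w-1$ vanish, where $e=m-\iota-w+1$.

By \eqref{eq:mrange}, $1\le e<\deg Q$. Since $\deg Q<N$, the derivative $Q^{(e)}$ is not the zero polynomial. Its degree is
\[
\deg Q-e\le\nu-m\le M-1 .
\]
It has a zero of multiplicity at least $w$ at each of the $u$ points $0,\dots,u-1$. Thus $uw\le M-1$, which contradicts \eqref{eq:uw}.

Finally, two signals with the same data have an integer-valued difference on $\cS$, so $\cS$ identifies $\cT_\cK$.
\end{proof}

\subsection{Necessary Conditions}
For a prime $N\ge2K+3$, let $n^*(N,K)$ be the least integer such that every pattern of at least that size identifies $\cT_{[-K,K]}$. The theorem of Mulleti and Eldar \cite[Theorem 2]{me} states that $n^*(N,K)\le N$.

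\begin{proposition}
\label{prop:exact}
Let $K\ge1$, and let $N\ge2K+3$ be prime.
\begin{enumerate}
\item We have $2K+3\le n^*(N,K)\le\lceil2K+\sqrt{8K}\,\rceil$.
\item If $N$ divides no coefficient of $\prod_{k=1}^K(x-k^2)$, then $n^*(N,K)=2K+3$. For each $K$, this covers all but finitely many primes.
\item There are an absolute constant $c>0$ and pairs $(N,K)$ with $K\to\infty$ such that $n^*(N,K)\ge2K+c\log K$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, take $\cS=\{\pm1,\dots,\pm(K+1)\}$. The function $\cos(2\pi s/N)$ takes $K+1$ distinct values on $\cS$. Some polynomial of degree $K$ in this function equals $1$ at $s=\pm1$ and $0$ on the rest of $\cS$.

2) The derivation of \eqref{eq:gap} and \eqref{eq:mrange} used only $r\ge1$. If a pattern with $n\ge2K+3$ fails, then $r\ge2$. So $P(x)=\prod_{k=1}^K(x^2-k^2)$ has a vanishing coefficient of even index between $0$ and $2K$, contrary to the hypothesis. Over $\ZZ$ these coefficients are all nonzero, which gives the last assertion.

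3) Let $q\ge4$ be even. By Linnik's theorem \cite[Ch.~18]{ik}, the least prime congruent to $1$ modulo an integer is bounded by a fixed power of that integer. Hence there is a prime $N\le e^{Cq}$, with $C$ absolute, that is congruent to $1$ modulo $4$ and modulo every odd prime below $q$. Bertrand's postulate gives $N>2q$. By quadratic reciprocity, the Legendre symbol $\psi$ modulo $N$ equals $1$ at all odd $i$ with $|i|<q$. Define
\[
y[s]=\psi(s)\quad(s\ne0),\qquad y[0]=-\psi(2)\sqrt N .
\]
By the evaluation of the Gauss sum, the DFT of $y$ is $\sqrt N(\psi(k)-\psi(2))$. It vanishes at the $q$ frequencies $k=(N+i)/2$ with $i$ odd and $|i|<q$. Thus $y\in\cT_{[-K,K]}$ for $K=(N-1-q)/2\ge q/2$. This sequence is nonconstant and integer-valued on $N-1$ points. Therefore $n^*(N,K)=N=2K+q+1$, and $q\ge(\log K)/C$.
\end{proof}

In the last example, one lost sample destroys identifiability, although the complete record has arbitrarily many spare samples.

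Primality cannot be dropped from Theorem~\ref{thm:main}. Let $N=KN'$ with $N'\ge5$. An affine function of $\cos(2\pi Ks/N)$ equals $0$ for $s\equiv\pm1$ and $1$ for $s\equiv\pm2\pmod{N'}$. It has degree $K$ and is integer-valued on $4K$ points. Yet the complete record identifies $\cT_{[-K,K]}$ when $N'$ is large \cite{zhang}.

The dependence on $b$ cannot be dropped either. Let $\cA$ be a proper subgroup of $\FF^\times$ of even order $M$, and let $\cK=\cA_0$. The real sequence $\sum_{k\in\cA}\zeta^{ks}$ is constant on each coset of $\cA$. Its values on different cosets differ, since $\zeta,\dots,\zeta^{N-1}$ are independent over $\mathbb Q$. An affine function of it is therefore nonconstant and integer-valued on $2M$ points.

\subsection{Uniqueness of FRI Signals}

\begin{theorem}
\label{thm:fri}
Assume A1--A3. Let $N$ be an odd prime, and let $\cS\subset\FF$ satisfy $|\cS|\ge2L+\sqrt{8L}$.
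\begin{enumerate}
\item With the half-integer kernel, the modulo samples on $\cS$ determine $f$ among all signals \eqref{eq:fri}.
\item With the integer kernel and $K=L$, they determine $f$ within the class of signals \eqref{eq:fri} with positive amplitudes.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $M=2L$ and $b=1$. In the first case $0\notin\cK$, so all $2L$ numbers \eqref{eq:prony} are determined, and with them $f$.

In the second case the numbers with $1\le|\kappa|\le L$ are determined. We recover the one with $\kappa=0$ as in \cite[Sec.~IV-B]{me}. The $(L+1)\times(L+1)$ Toeplitz matrix of \eqref{eq:prony} is positive semidefinite and singular, and only one value of its diagonal has this property.
\end{proof}

Because Theorem~\ref{thm:main} holds for every pattern, it also applies when the useful samples are not known in advance.

\begin{corollary}
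\label{cor:errors}
Let $N$ and $\cK$ be as in Theorem~\ref{thm:main}, and let $y\in\cT_\cK$.
\begin{enumerate}
\item If $n\ge M+2\sqrt{bM}+2E$, the modulo samples on $\cS$ determine $y$ up to a constant, even when up to $E$ of them are replaced by arbitrary values at unknown positions.
\item If $n\ge2M+4\sqrt{bM}$, the triangular-wave samples $\dist(y[s],\ZZ)$, $s\in\cS$, determine $y$ up to a sign and a constant.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $y$ and $y'$ both fit the data. In the first case, $y-y'$ is an integer at $n-2E$ or more points. In the second, at each point of $\cS$ either $y-y'$ or $y+y'$ is an integer, so one of them is an integer at $n/2$ or more points. Apply Theorem~\ref{thm:main}.
\end{proof}

Even without folding, a real space of dimension $M$ needs $M+2E$ samples to correct $E$ errors, and $2M-1$ samples if the signs are lost \cite{bce}. Both counts are thus optimal to leading order when $b=o(M)$.

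\section{Noise Tolerance and Recovery Algorithm}
\label{sec:noise}

\subsection{The Noise Exponent}
Suppose now that we observe
\[
x[s]\equiv y[s]+\eta[s]\pmod 1,\qquad s\in\cS ,
\]
where $y\in\cT_\cK$, $|y[s]|\le B$ and $|\eta[s]|\le\delta$ on $\cS$, and $0<\delta\le1\le B$. The noise is arbitrary and includes quantization. We say that \emph{unfolding is possible} at $(B,\delta)$ if the data always determine $y+\eta$ on $\cS$ up to an integer constant. After unfolding, least squares in $V$ gives the coefficients $\gamma_k$, $k\ne0$, with an error $O(\delta)$ that does not depend on $B$.

The \emph{noise exponent} $\alpha(\cS)$ is the infimum of those $\tau>0$ for which there is $c>0$ such that unfolding is possible at $(B,cB^{-\tau})$ for all $B\ge1$.

\begin{theorem}[Noise Exponent of Any Pattern]
\label{thm:noise}
Let $N$ and $\cK$ be as in Theorem~\ref{thm:main}, and let $\cS\subset\FF$ have size $n\ge M+2$.
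\begin{enumerate}
\item We have $\alpha(\cS)\ge M/(n-M)$. If $0\in\cK$, then $\alpha(\cS)\ge M/(n-1-M)$.
\item Let $\Delta=6(b+1)^{1/4}n^{3/4}$. If $M+\Delta<n-1$, then
\[
\alpha(\cS)\le\frac{M+\Delta}{n-1-M-\Delta}.
\]
\item Let $\cK=[-K,K]$ and let $n$ be odd. If $N$ lies outside a finite set of primes that depends only on $K$ and $n$, then $\alpha(\cS)=M/(n-1-M)$.
\end{enumerate}
For each $\tau$ above the value in 2) or 3), there is $c>0$, depending on $N$, $\cK$, $\cS$ and $\tau$, such that the decoder of Section~\ref{sec:decoder} unfolds the data whenever $\delta\le cB^{-\tau}$. It runs in time polynomial in $N$ and $\log(B/\delta)$.
\end{theorem}

In particular, if $b$ is fixed, $M\to\infty$ and $n/M\to\mathrm{OF}>1$, then
\begin{equation}
\alpha(\cS)\to\frac1{\mathrm{OF}-1}
\label{eq:limit}
\end{equation}
uniformly over all primes, band positions and patterns.

The upper bounds rest on the following inequality, which is proved in the Appendix.

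\begin{proposition}
\label{prop:rank}
Let $\cA\subset\FF\setminus\{0\}$ have $M$ elements and be a union of at most $b'$ bands. Let $\nu\le N-1$, and let $z$ be a positive integer with $z^4\ge54\,b'\nu^3$. If $\sigma=(M+2z)/\nu<1$, then
\begin{equation}
M-\rk(X)\le\sigma(\nu-|X|)\quad\text{for all }X\subset[1,\nu].
\label{eq:slope}
\end{equation}
\end{proposition}

To remove the constant, fix $s_0\in\cS$ and define $D:\RR^\cS\to\RR^\nu$ by $(Dv)_s=v_s-v_{s_0}$ for $s\ne s_0$. The space $V'=DV$ has dimension $M$. It is defined by linear forms with real algebraic coefficients. As in \cite{romero}, stability is governed by the distance from integer vectors to this space.

We use Schmidt's subspace theorem \cite{schmidt}. It states that, for $\rho\ge2$ independent linear forms in $\rho$ variables with algebraic coefficients and for $\varepsilon>0$, the nonzero $d\in\ZZ^\rho$ at which their product is less than $\|d\|^{-\varepsilon}$ in modulus lie in finitely many proper rational subspaces. The deduction below follows Schmidt's treatment of Roth systems.

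\begin{lemma}
\label{lem:dist}
Suppose that \eqref{eq:slope} holds for some $\sigma<1$, and let $\tau>\sigma/(1-\sigma)$. There is $c_0>0$ such that
\begin{equation}
\dist(d,V')\ge c_0\|d\|^{-\tau}\quad\text{for all }d\in\ZZ^\nu\setminus\{0\}.
\label{eq:dist}
\end{equation}
\end{lemma}
\begin{proof}
Let $R'\subset\RR^\nu$ be a rational subspace. Lemma~\ref{lem:rational}, applied to $D^{-1}R'$, and \eqref{eq:slope} give
\[
\dim(R'\cap V')\le\sigma\dim R' .
\]
In particular, $V'$ contains no rational line. It therefore suffices to show that $\dist(d,V')\le\|d\|^{-\tau}$ has finitely many integer solutions.

Suppose not. Choose a rational subspace $R'$ of least dimension $\rho$ that contains infinitely many solutions. The distance to $V'$ grows along each rational line, so $\rho\ge2$. Put $q=\dim(R'\cap V')$, and take coordinates with respect to a basis of $R'\cap\ZZ^\nu$. Among the forms defining $V'$, choose $\rho-q$ that are independent on $R'$. Complete them to a basis with $q$ coordinate forms.

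At a solution $d\in R'$, the product of these forms is $O(\|d\|^{q-\tau(\rho-q)})$. The exponent is negative because $q\le\sigma\rho$. By the subspace theorem, a proper rational subspace of $R'$ contains infinitely many solutions. This contradicts the choice of $R'$.
\end{proof}

\subsection{Unfolding by Lattice Reduction}
\label{sec:decoder}
Lattice methods have been applied to modulo ADCs \cite{ordentlich} and to integer signals with missing DFT coefficients \cite{levinson}. Here a standard approximate closest-vector routine suffices. Let $\Pi$ be the orthogonal projection onto $V'$, and put
\[
\|v\|_*^2=B^{-2}\|\Pi v\|^2+\delta^{-2}\|v-\Pi v\|^2 .
\]
We take $B$, $\delta$ and the data to be rational numbers with $O(1+\log(B/\delta))$ bits. The decoder has three steps.
\begin{enumerate}
\item Compute a rational quadratic form whose norm lies between $\|\cdot\|_*$ and $2\|\cdot\|_*$.
\item Use LLL reduction \cite{lll} and Babai's algorithm \cite{babai} to find $\hat d\in\ZZ^\nu$ that minimizes this norm of $Dx+\hat d$ within a factor $2^{\nu/2}$.
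\item Return $x+\hat d$, with $\hat d$ extended by zero at $s_0$.
\end{enumerate}

The Gram determinant of $\{\chi_k\}_{k\in\cA_0}$ is a nonzero algebraic integer whose conjugates are at most $n^n$. It is therefore at least $n^{-nN}$, and polynomially many bits suffice in Step 1. Step 2 takes polynomial time by \cite{lll,babai}.

\begin{lemma}
\label{lem:decoder}
Assume \eqref{eq:dist}, and put $\Gamma=2^{\nu/2+4}\sqrt\nu$. The decoder unfolds the data if $\delta\le c_0\Gamma^{-1-\tau}B^{-\tau}$.
\end{lemma}
\begin{proof}
There is $d\in\ZZ^\nu$ with $Dx+d=Dy+D\eta$. Each of the two terms on the right has $*$-norm at most $2\sqrt\nu$. Hence
\[
\|d-\hat d\|_*\le4\sqrt\nu\,(1+2^{\nu/2+1})<\Gamma .
\]
It follows that $\|d-\hat d\|<\Gamma B$ and $\dist(d-\hat d,V')<\Gamma\delta$. If $d\ne\hat d$, then \eqref{eq:dist} gives $c_0(\Gamma B)^{-\tau}<\Gamma\delta$, contrary to the hypothesis.
\end{proof}

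\begin{proof}[Proof of Theorem~\ref{thm:noise}]
1) Let $V_0$ be the restriction of $\cT_\cA$ to $\cS$. It has dimension $M$ and does not contain $\mathbf 1$. The symmetric convex body
\[
\{v+\eta:\ v\in V_0,\ \|v\|\le B,\ \eta\perp V_0,\ \|\eta\|\le\delta\}
\]
has volume proportional to $B^M\delta^{n-M}$. For $\delta=CB^{-M/(n-M)}$ with $C$ large enough, Minkowski's theorem gives a nonzero integer vector $v+\eta$ in it. When $B$ is large, $\delta<\dist(\mathbf 1,V_0)$, so this vector is not constant. The signal $v$ with noise $\eta$ gives the same data as the zero signal with no noise, and unfolding is impossible.

If $0\in\cK$, argue instead in $\mathbf 1^\perp$, with the subspace $V\cap\mathbf 1^\perp$ and the projection of $\ZZ^\cS$ as the lattice. For $\delta=CB^{-M/(\nu-M)}$ this gives a nonconstant integer vector $v+a\mathbf 1+\eta$ with $0\le a<1$. The signal $v+a\mathbf 1$ has amplitude at most $B+1$ on $\cS$.

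2) The set $\cA$ is a union of at most $b'=b+1$ bands. Take $z=\lceil(54b'\nu^3)^{1/4}\rceil$. The hypothesis forces $n>6^4$, so
\[
2z\le5.5\,(b'n^3)^{1/4}+2\le\Delta .
\]
Proposition~\ref{prop:rank} gives \eqref{eq:slope} with $\sigma\le(M+\Delta)/\nu$. Now apply Lemmas~\ref{lem:dist} and~\ref{lem:decoder}.

3) By Descartes' rule of signs, all minors of the integer matrix $(k^m)_{1\le k\le K,\,1\le m\le\nu}$ are nonzero. Exclude the primes that divide one of them. Let $X_{\rm e}$ and $X_{\rm o}$ be the even and odd parts of $X\subset[1,\nu]$. Adding and subtracting the rows indexed by $k$ and $-k$ gives
\[
\rk(X)=\min(K,|X_{\rm e}|)+\min(K,|X_{\rm o}|).
\]
For $0\le i\le\nu/2$ we have $K-\min(K,i)\le(M/\nu)(\nu/2-i)$. So \eqref{eq:slope} holds with $\sigma=M/\nu$. Lemmas~\ref{lem:dist} and~\ref{lem:decoder} give an upper bound that matches part 1).
\end{proof}

With the half-integer kernel, the lower bound in part 1) remains valid when only FRI inputs are allowed. Indeed, the $2L$ parameters map continuously and injectively into the $2L$-dimensional space $\cT_\cK$. The image has nonempty interior by invariance of domain, and it is closed under positive scaling. Every $v\in\cT_\cK$ is thus a difference of two filtered FRI signals of size $O(\|v\|)$. So \eqref{eq:limit} also holds for FRI signals, with $\mathrm{OF}=\lim n/(2L)$.

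\subsection{An Effective Bound}
The subspace theorem does not give a value for $c_0$. An explicit constant is available, with a larger exponent, throughout the range of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:effective}
Under the hypotheses of Theorem~\ref{thm:main}, \eqref{eq:dist} holds with $\tau=N$ and $c_0=n^{-nN}$. Hence $O(N(n\log n+\log B))$ accurate bits per sample suffice for unfolding in polynomial time.
\end{proposition}
\begin{proof}
Extend vectors in $\RR^\nu$ by zero at $s_0$, so that $V'\subset V$. By Theorem~\ref{thm:main}, a nonzero $d\in\ZZ^\nu$ is not in $V$. The matrix with columns $\{\chi_k\}_{k\in\cA_0}$ and $d$ therefore has a nonzero minor $\mu(d)\in\ZZ[\zeta]$ of order $M+2$.

As a function of the last column, $\mu$ is a linear form that vanishes on $V$. It and its conjugates have norm at most $n^n$. The product of the $N-1$ conjugates of $\mu(d)$ is a nonzero integer, so
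\[
1\le n^n\dist(d,V')\,(n^n\|d\|)^{N-2}.
\]
This proves the first claim, and Lemma~\ref{lem:decoder} gives the second.
\end{proof}

\section{A Comparison of Guarantees}
\label{sec:compare}

\begin{table*}[!t]
\centering
\footnotesize
\caption{Uniqueness Up to a Constant for Trigonometric Polynomials of Degree $K$ on an $N$-Point Grid}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Result & Grid & Samples used & Depends on amplitude\\ \hline
Bhandari et al. \cite{bkp} & $N\ge2(K+\text{number of folds}+1)$ & All $N$ & Yes\\ \hline
Mulleti and Eldar \cite{me} & Prime $N>2K+1$ & All $N$ & No\\ \hline
Zhang et al. \cite{zhang} & Exact condition on the divisors of $N$ & All $N$ & No\\ \hline
Theorem~\ref{thm:main} & Prime $N\ge2K+\sqrt{8K}$ & Any $\lceil2K+\sqrt{8K}\,\rceil$ & No\\ \hline
Proposition~\ref{prop:exact} & All but finitely many primes, for each $K$ & Any $2K+3$ (sharp) & No\\ \hline
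\end{tabular}
\end{table*}

Table~\ref{tab:compare} lists the uniqueness guarantees for lowpass polynomials. As an example, take $K=50$ and $N=1009$. The results of \cite{me,zhang} use all $1009$ samples. By Theorem~\ref{thm:main}, any $120$ of them suffice, compared with $101$ for an ADC of unlimited range.

The algorithm in \cite{me} uses first differences. For a fixed kernel, its sampling rate grows linearly with $B$. Our decoder keeps the rate fixed and needs a precision that grows with $\log B$. The lower bound in Theorem~\ref{thm:noise} shows that, for worst-case noise, this growth is unavoidable.

The results have limitations. Part 2) of Theorem~\ref{thm:noise} is informative only for thousands of samples, and smaller sizes are covered only by part 3) and Proposition~\ref{prop:effective}. The constant $c$ may be very small, for instance for clustered patterns, and we make no claim about numerical performance. Corollary~\ref{cor:errors} concerns uniqueness and does not provide an efficient decoder.

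\section{Conclusions}
On a prime grid, and for a fixed number of known bands, folding costs only $O(\sqrt M)$ samples beyond the $M$ needed without it, wherever the samples lie. For FRI signals this gives uniqueness from any $2L+\sqrt{8L}$ modulo samples with a compactly supported kernel. At a fixed oversampling factor above one, the noise exponent of every pattern tends to the optimal value as $M\to\infty$. The worst-case excess for polynomials of degree $K$ lies between the orders $\log K$ and $\sqrt K$, and we leave its true size open.

\appendix[Proof of Proposition~\ref{prop:rank}]

We first show that a generalized Vandermonde matrix over $\FF$ has nearly full rank when both its nodes and its exponents form few intervals. Turning a rank defect into a multiple zero of a determinant is a familiar device, used for example in \cite{gk}.

\begin{lemma}
\label{lem:corank}
Let $\cA'\subset\FF$ be a union of at most $b'$ bands, and let $Z\subset[0,N-1]$ be a union of at most $J$ intervals, with $|\cA'|=|Z|=q\ge1$. Put $W=\sum_{m\in Z}m-q(q-1)/2$. The corank $c$ of $(k^m)_{k\in\cA',\,m\in Z}$ satisfies
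\[
c^3\le27\,b'JW .
\]
\end{lemma}
\begin{proof}
Let $G(\xi)=((k+\xi)^m)_{k\in\cA',\,m\in Z}$. Write $(k+\xi)^m=\sum_ik^i\binom mi\xi^{m-i}$ and expand $\det G(\xi)$ by the Cauchy--Binet formula. The highest power is $\xi^W$, and it arises only from the indices $i=0,\dots,q-1$. Its coefficient is the product of the Vandermonde determinants of $\cA'$ and $Z$, divided by $\prod_{i<q}i!$. This is nonzero in $\FF$. So $\det G$ is a nonzero polynomial of degree $W$.

Let $U$ be the space of polynomials with exponents in $Z$. Those that vanish on $\cA'$ form a subspace of dimension $c$. Put $u=\lfloor c/(3b')\rfloor$ and $w=\lfloor c/(3J)\rfloor$, and impose two more requirements. First, the polynomial must vanish on $\cA'+[0,u]$, which adds at most $b'u$ conditions. Second, its coefficients must vanish at the first $w$ exponents of each interval of $Z$, or at all of them if the interval is shorter. This adds at most $Jw$ conditions. A subspace $U_1$ of dimension $c_1\ge c/3$ remains.

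For $Q\in U_1$, the derivatives of orders up to $w$ lie in $U$. Hence
\[
Q_\epsilon(x)=\sum_{i=0}^w\frac{(-\epsilon)^i}{i!}Q^{(i)}(x)
\]
has exponents in $Z$ and is congruent to $Q(x-\epsilon)$ modulo $\epsilon^{w+1}$. For $k\in\cA'$ and $v\in[0,u]$,
\[
Q_\epsilon(k+v+\epsilon)\equiv Q(k+v)=0\pmod{\epsilon^{w+1}} .
\]
Let $Q$ run through a basis of $U_1$. Complete the coefficient vectors of the $Q_\epsilon$ with constant columns to a square matrix $T(\epsilon)$ such that $T(0)$ is invertible. Then $c_1$ columns of $G(v+\epsilon)T(\epsilon)$ are divisible by $\epsilon^{w+1}$. So $\det G$ vanishes to order at least $(w+1)c_1$ at each of the $u+1$ distinct points $v$. Therefore
\[
W\ge(u+1)(w+1)c_1\ge\frac{c^3}{27\,b'J}.\qedhere
\]
\end{proof}

An arbitrary set $X$ may consist of many intervals. We use submodularity to replace a counterexample to \eqref{eq:slope} by a set with few.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
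Put $\Phi(X)=\sigma|X|-\rk(X)$. This function is translation invariant. Since rank is submodular,
\begin{equation}
\Phi(X\cap Y)+\Phi(X\cup Y)\ge\Phi(X)+\Phi(Y).
\label{eq:super}
\end{equation}
Let $X$ maximize $\Phi$ among the subsets of $[1,\nu]$. We must show that $\Phi(X)\le\sigma\nu-M$. Suppose not. Then $\rk(X)<M$.

\emph{A set with few intervals:}
Let $\nu'=\nu-z$. If $Y\subset[1,\nu']$ and $0\le i\le z$, then $X\cup(Y+i)\subset[1,\nu]$. Maximality of $X$ and \eqref{eq:super} give
\[
\Phi(Y\cap(X-i))=\Phi((Y+i)\cap X)\ge\Phi(Y).
\]
Start with $Y=[1,\nu']$ and apply this for $i=0,\dots,z$ in turn. The set
\[
Z=\{m\in[1,\nu']:\ [m,m+z]\subset X\}
\]
then satisfies $\Phi(Z)\ge\sigma\nu'-M$. With $\rho=\nu'-|Z|$, this reads
\begin{equation}
\rk(Z)\le M-\sigma\rho .
\label{eq:rkZ}
\end{equation}

The interval $[z+1,\nu-z]$ has more than $M$ elements, so it contains some $m\notin X$. Then $[m-z,m]\subset[1,\nu']\setminus Z$, and hence $\rho>z$. Similarly, each point of $[1,\nu']\setminus Z$ lies in an interval of $z+1$ integers that avoids $Z$. So every gap between successive intervals of $Z$ has more than $z$ elements. The number of intervals of $Z$ is therefore
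\[
J\le1+\rho/z\le2\rho/z .
\]

\emph{Bounding the corank:}
Let $q=\min(M,|Z|)$. We have
\[
|Z|-M+\sigma\rho\ge\sigma\nu'-M=(2-\sigma)z>z .
\]
Together with \eqref{eq:rkZ}, this gives $q-\rk(Z)\ge\min(\sigma\rho,z)>0$.

Shorten the bands of $\cA$ until $q$ nodes remain, and keep the $q$ smallest exponents in $Z$. The resulting square matrix has corank $c\ge\min(\sigma\rho,z)$. Lowering all exponents by one does not change $c$. After this shift, the quantity $W$ in Lemma~\ref{lem:corank} is at most $q\rho\le M\rho$. Hence
\[
c^3\le54\,b'M\rho^2/z .
\]

If $c\ge z$, then $z^4\le54\,b'M\rho^2<54\,b'\nu^3$. If $c\ge\sigma\rho$, then $\sigma^3\rho z\le54\,b'M$. Since $\sigma^3\ge(M/\nu)(2z/\nu)^2$ and $\rho>z$, this gives $4z^4<54\,b'\nu^3$. Both cases contradict the hypothesis on $z$.
\end{proof}

\end{document}
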